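\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Parameter-based Fisher information of orthogonal polynomials beyond the classical weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For weights that depend smoothly on parameters, relative to a fixed continuous or discrete measure, the Fisher matrix of an orthogonal polynomial is shown to be the covariance of the scores of the weight under the Rakhmanov density. It is evaluated for the Wilson polynomials and, at fixed $q$, for the Askey--Wilson polynomials. For weights $h(x)\prod|x-\xi_i|^{\theta_i}$ on $[-1,1]$ it converges in the Ces\`aro sense to an explicit matrix independent of $h$, if $h$ satisfies a condition weaker than Szeg\H{o}'s. This condition is optimal among monotone lower bounds for $h$, and the averaging cannot be omitted even in the Szeg\H{o} class.
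\end{abstract}

\section{Introduction}

Consider probability densities $\rho(x|\theta)$, relative to a fixed measure $\nu$, which depend on a vector $\theta$ of real parameters. With $\partial_i=\partial/\partial\theta_i$, their Fisher information matrix is
\begin{equation}\label{fisdef}
I_{ij}=\int\frac{\partial_i\rho\,\partial_j\rho}{\rho}\,d\nu
=4\int\partial_i\sqrt{\rho}\;\partial_j\sqrt{\rho}\;d\nu .
\end{equation}
Three properties, valid under the usual regularity conditions \cite{COV}, explain its interest.
\begin{enumerate}
\item Cram\'er--Rao inequality. The inverse matrix is a lower bound for the covariance of an unbiased estimator of $\theta$.
\item Relation to entropy. The matrix is the Hessian of the relative entropy between neighbouring members of the family.
\item Change of parameters. Along a curve $\theta(t)$ the information is $\sum I_{ij}\theta_i'\theta_j'$. The mixed entries are therefore needed when several parameters vary together.
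\end{enumerate}

The densities studied here are the Rakhmanov densities $p_n^2\omega$, where $p_n$ is the $n$th orthonormal polynomial of a weight $\omega$. They describe the stationary states of many solvable quantum systems, and their weak limits are tied to ratio asymptotics \cite{RAK}. Their Shannon entropy has been studied for general weights. It can be unbounded in the Szeg\H{o} class \cite{DK}, and it converges for $A_2$ weights on the circle \cite{AAD}.

Their Fisher information has been computed family by family. S\'anchez-Ruiz and Dehesa \cite{SAN} treated translations of the variable. Dehesa, Olmos and Y\'a\~nez \cite{DOY} introduced the information $I_n(\theta)$ with respect to a parameter of the weight. Their main theorem states that, for the Jacobi and Laguerre polynomials,
\begin{equation}\label{old}
I_n(\theta)=2\sum_{k<n}\tilde A_{nk}^2-2\,\partial_\theta\tilde A_{nn},
\qquad\text{where}\quad \partial_\theta p_n=\sum_{k\le n}\tilde A_{nk}p_k .
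\end{equation}
The proof uses the special form $\omega=h(x)t(x)^\theta$, and the Wilson polynomials, whose weight is not of this form, were left as an open problem. Dominici \cite{DOM} then handled one parameter in each of the Meixner--Pollaczek, Meixner, Krawtchouk and Charlier families, where the weight has this same form after reparametrization. He listed the Wilson, Racah, Hahn and $q$-polynomials as open. These two papers are the closest earlier work known to us.

In this paper (\ref{old}) is improved in three ways.
\begin{enumerate}
\item The special form of the weight is removed. Under a smoothness and domination hypothesis, the whole Fisher matrix is the covariance matrix of the functions $\partial_i\ln\omega$ under the Rakhmanov density. This contains (\ref{old}) and gives the term by which it fails in general (Theorem~\ref{T1}).
\item The $4\times4$ matrices of the Wilson polynomials (positive parameters) and of the Askey--Wilson polynomials (parameters in $(-1,1)$, fixed $q$) are found as single series of explicit products (Theorem~\ref{T2}). The Racah and Hahn polynomials on a fixed lattice follow.
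\item For weights $h\,t^\theta$ on $[-1,1]$, where $t$ has finitely many algebraic singularities, the information has a Ces\`aro limit independent of $h$. Only integrability and the lower bound (\ref{W}) are required of $h$. Counterexamples show that this bound is optimal among monotone lower bounds and that ordinary convergence can fail (Theorem~\ref{T3}).
\end{enumerate}
Section 2 contains the definitions and four lemmas. The three theorems are proved in Sections 3, 4 and 5, and Section 6 lists what remains open.

\section{Some properties of parameter-dependent orthogonal polynomials}

Let $\nu$ be a $\sigma$-finite Borel measure on $\mathbb R$ and let $d\mu=\omega(x;\theta)\,d\nu(x)$, where $\omega>0$ $\nu$-a.e.\ and $\theta$ ranges over an open set. The \emph{scores} of the weight are $s_i=\partial_i\ln\omega$. Our standing hypothesis is the following.
\begin{itemize}
\item[(H)] The weight is $C^1$ in $\theta$. For every $k$, the function $(1+|x|)^k(1+\sum_is_i^2)\,\omega$ has, locally in $\theta$, a $\nu$-integrable majorant independent of $\theta$.
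\end{itemize}
The orthonormal polynomials $p_n$ have positive leading coefficients. If the support is finite, all degrees are understood to be smaller than its cardinality. We put $d\rho_n=p_n^2\,d\mu$ and, as in \cite{DOY}, use the signed square root of the density:
\begin{equation}\label{In}
I^{(n)}_{ij}(\theta)=4\int\partial_i\big(p_n\sqrt\omega\big)\,\partial_j\big(p_n\sqrt\omega\big)\,d\nu .
\end{equation}
This is (\ref{fisdef}) for $\rho=p_n^2\omega$ after cancellation of the factor $p_n^2$, which fixes the meaning of (\ref{fisdef}) when a zero of $p_n$ is an atom of $\nu$. For one parameter we write $I_n$.

The first lemma is well known from the theory of Toda flows. For the classical weights it is contained in \cite[Lemmas 1 and 2]{DOY}.

\begin{lemma}\label{L1}
Assume {\rm(H)} and put $S^i_{nk}=\int s_ip_np_k\,d\mu$. Then $\partial_ip_n=\sum_{k\le n}\tilde A^i_{nk}p_k$, with
\[
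\tilde A^i_{nk}=-S^i_{nk}\quad(k<n),\qquad \tilde A^i_{nn}=-\tfrac12S^i_{nn}.
\]
Let $y_n=c_n(\theta)p_n$ be another $C^1$ normalization, with $H_n=c_n^2>0$ and $\partial_iy_n=\sum_{k\le n}A^i_{nk}y_k$. Then, for $k<m$,
\begin{equation}\label{G}
G_{ij}(k,m):=\tilde A^i_{mk}\tilde A^j_{mk}=A^i_{mk}A^j_{mk}\,\frac{H_k}{H_m}.
\end{equation}
\end{lemma}

\begin{proof}
By (H) the moments are $C^1$ in $\theta$, hence so are the coefficients of $p_n$. Differentiate $\int p_np_k\omega\,d\nu=\delta_{nk}$ and use $\deg\partial_ip_k\le k$. This gives $\tilde A^i_{nk}+S^i_{nk}=0$ for $k<n$, and $2\tilde A^i_{nn}+S^i_{nn}=0$. Comparing the two expansions gives $\tilde A^i_{mk}=A^i_{mk}c_k/c_m$ for $k<m$.
\end{proof}

The other three lemmas concern a single measure on $[-1,1]$ and are used only in Section 5. Let $d\rho_\infty=dx/(\pi\sqrt{1-x^2})$. For a function $h\ge0$ consider the condition
\begin{equation}\label{W}
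\lim_{\lambda\to\infty}\lambda\,\rho_\infty\{x:h(x)<e^{-\lambda}\}=0 .
\end{equation}
It follows from Szeg\H{o}'s condition $\int\ln^+(1/h)\,d\rho_\infty<\infty$, and it implies $h>0$ a.e. In the Szeg\H{o} class the next estimate is classical \cite{GER}.

\begin{lemma}\label{L2}
Let $\mu$ be a finite measure on $[-1,1]$ whose absolutely continuous part has a density $\mu'$ satisfying (\ref{W}). There are numbers $M_N\ge1$ with $M_N=o(\sqrt N)$ such that
\[
\max_{[-1,1]}P^2\le e^{M_N}\int P^2d\mu\qquad\text{whenever }\deg P\le N .
\]
\end{lemma}

\begin{proof}
We use the trigonometric Remez inequality \cite[Section 5.1]{BE}, applied to $P(\cos t)$: if $\rho_\infty\{|P|>A\}\le u\le1/4$, then $\max|P|\le Ae^{CNu}$, with an absolute constant $C$.

Let $\int P^2d\mu=1$, fix $\varepsilon>0$, and take $\lambda=\varepsilon\sqrt N$ and $A=Ne^{\lambda/2}$. The set where both $|P|>A$ and $\mu'\ge e^{-\lambda}$ has length at most $N^{-2}$, so its $\rho_\infty$-measure is $O(1/N)$. By (\ref{W}), the set where $\mu'<e^{-\lambda}$ has $\rho_\infty$-measure $o(N^{-1/2})$. Hence $\ln\max P^2\le\varepsilon\sqrt N+o(\sqrt N)$, uniformly in $P$. Since $\varepsilon$ is arbitrary, the lemma follows.
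\end{proof}

\begin{lemma}\label{L3}
Let $\mu$ be as in Lemma~\ref{L2}, let $\xi\in[-1,1]$, and suppose that $\int|x-\xi|^{-\varepsilon}d\mu<\infty$ for some $\varepsilon>0$. Then
\[
\lim_{R\to\infty}\limsup_{N\to\infty}\frac1N\sum_{n<N}\int\Big(\ln\frac1{|x-\xi|}-R\Big)_+^2d\rho_n=0 .
\]
\end{lemma}

\begin{proof}
We use the standard device of estimating the eigenvalues of a concentration operator. Write $M=M_N$. The constants $C$ depend only on $\mu,\xi,\varepsilon$.

For $L>0$ let $J_L=\{x\in[-1,1]:|x-\xi|\le e^{-L}\}$, so that $\mu(J_L)\le Ce^{-\varepsilon L}$. Give the polynomials of degree less than $N$ the norm of $L^2(\mu)$. On this space the quadratic form $\int_{J_L}P^2d\mu$ has eigenvalues $1\ge\lambda_0(L)\ge\dots\ge\lambda_{N-1}(L)\ge0$ and trace
\[
F(L)=\sum_j\lambda_j(L)=\sum_{n<N}\rho_n(J_L).
\]

Write $\xi=\cos\varphi$ and $x=\cos t$, with $\varphi,t\in[0,\pi]$. Since $|x-\xi|\ge2(t-\varphi)^2/\pi^2$, we have $|t-\varphi|\le3e^{-L/2}$ on $J_L$. If $(x-\xi)^j$ divides $P$, then $P(\cos t)$ vanishes to order at least $j$ at $\varphi$. By Bernstein's inequality its $j$th derivative is bounded by $N^j\max|P|$. Taylor's formula therefore gives
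\[
|P|\le\frac{y^j}{j!}\max|P|\quad\text{on }J_L,\qquad y=3Ne^{-L/2}.
\]
These polynomials form a subspace of codimension $j$. The min--max principle and Lemma~\ref{L2} yield
\begin{equation}\label{eig}
\lambda_j(L)\le\min\big\{1,\;Ce^{M-\varepsilon L}(y^j/j!)^2\big\}.
\end{equation}

We use this in two ways. First, $y^j/j!\le e^{ey-j}$, so summation over $j$ gives
\[
F(L)\le C\big(M+Ne^{-L/2}\big)\qquad(L>0).
\]
Second, if $L\ge L_N:=4\ln(3N)$, then $y\le e^{-L/4}$. Hence
\[
\int_{L_N}^\infty L\lambda_j(L)\,dL\le\int_0^\infty L\min\{1,Ce^{M-(\varepsilon+j/2)L}\}\,dL\le\frac{CM^2}{(\varepsilon+j/2)^2},
\]
and the right side is summable in $j$. The sum over $n$ in the statement equals $2\int_R^\infty(L-R)F(L)\,dL$. Using the first estimate below $L_N$ and the second above it, we bound this by
\[
CN\int_R^\infty Le^{-L/2}dL+CML_N^2+CM^2 .
\]
The last two terms are $o(N)$, and the integral tends to $0$ as $R\to\infty$.
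\end{proof}

The last lemma produces the counterexamples. It relies on inserting point masses, a technique familiar from Rakhmanov's solution of Steklov's problem \cite{RAK2}.

\begin{lemma}\label{L4}
Let $h_0$ be positive, continuous and nonincreasing on $[-1,1)$. Suppose that for each $N$ in an infinite set $\mathcal N$ we are given $\tau=\tau_N\in[N^{1/3},N^{1/2}]$ such that $h_0\le e^{-4\tau}$ on $[1-(4\tau/N)^2,1)$. Put $E_N=[1-2e^{-\tau},1-\frac12e^{-\tau}]$, and choose one of the properties
\[
{\rm(A)}\quad\sum_{n\le N}\rho_n(E_N)\ge\frac13,\qquad\qquad
{\rm(B)}\quad\max_{n\le N}\rho_n(E_N)\ge\frac{\tau}{5N}.
\]
There is a continuous $h\ge h_0$ on $[-1,1)$, with $(1-x)^\theta h$ integrable for all $\theta>-1$, such that $d\mu=h\,dx$ has the chosen property for infinitely many $N\in\mathcal N$.
\end{lemma}

\begin{proof}
Let $g\ge h_0$ be continuous on $[-1,1)$ and equal to $h_0$ near $1$. Take $N\in\mathcal N$ large, and put $\eta=(4\tau/N)^2$ and $\xi=1-e^{-\tau}$. Note that $\eta\to0$ and $N(1-\xi)/\eta\to0$. For the weight $g$ let $K_n=\sum_{k\le n}p_k(\xi)^2$, so that
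\begin{equation}\label{chr}
1/K_n=\min\Big\{\int P^2g\,dx:\ \deg P\le n,\ P(\xi)=1\Big\}.
\end{equation}

Consider the Chebyshev polynomial $P(x)=T_N\big((2x+\eta)/(2-\eta)\big)$. It is bounded by $1$ on $[-1,1-\eta]$ and has all its zeros there. At $\xi$ its argument is at least $1+3\eta/4\ge\cosh\sqrt\eta$, so $P(\xi)\ge\frac12e^{4\tau}$. On $[1-\eta,1]$ we have
\[
0<P(x)/P(\xi)\le\big(1+2(1-\xi)/\eta\big)^N\le2 .
\]
Thus, for large $N$,
\[
1/K_N\le4e^{-8\tau}\|g\|_1+4e^{-4\tau}\le e^{-2\tau}.
\]

Now add a mass $m$ at $\xi$. By (\ref{chr}) this replaces $1/K_n$ by $1/K_n+m$. For the new measure, therefore,
\[
\sum_{k\le n}\rho_k(\{\xi\})=\frac{mK_n}{1+mK_n}.
\]
For (A), take $m=e^{-2\tau}$. The sum with $n=N$ is then at least $1/2$. For (B), note that $K_0\le e^\tau$ and $K_N\ge e^{2\tau}$. So some $n$ with $1\le n\le N$ has $K_n>e^\tau$ and $K_n/K_{n-1}\ge e^{\tau/N}$. Taking $m=1/K_n$ gives
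\[
\rho_n(\{\xi\})\ge\frac12-\frac1{1+e^{\tau/N}}>\frac{\tau}{5N}.
\]
In both cases $m\le e^{-\tau}$, and the chosen inequality is strict. The polynomials of degree at most $N$ depend continuously on the moments. Hence the inequality stays strict when the atom is replaced by a sufficiently narrow nonnegative continuous bump of mass $m$ supported in $E_N$.

Start from $h_0$ and repeat this step with $N_1<N_2<\cdots$. For fixed $n$ and $E$, the number $\rho_n(E)$ depends continuously on the weight in $L^1$. So $N_j$ can be chosen so large that $\tau_{N_j}\ge j$ and that the $j-1$ earlier inequalities stay strict. The weights converge in $L^1$ to a function $h$ that satisfies all the inequalities. It is continuous on $[-1,1)$, because the bumps accumulate only at $1$. For $\theta>-1$, the $j$th bump contributes at most $C_\theta e^{-(1+\theta)j}$ to $\int(1-x)^\theta h\,dx$, and this is summable.
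\end{proof}

\section{Parameter-based Fisher information for general weights}

The score of the Rakhmanov density is $s_i+2\partial_ip_n/p_n$, which in general has poles at the zeros of $p_n$. Nevertheless, these scores have exactly the same covariances as the $s_i$.

\begin{theorem}\label{T1}
Assume {\rm(H)}.
\begin{itemize}
\item[(a)] For every $n$,
\begin{equation}\label{cov}
I^{(n)}_{ij}=\Cov_{\rho_n}(s_i,s_j)=\int s_is_j\,d\rho_n-\int s_i\,d\rho_n\int s_j\,d\rho_n .
\end{equation}
\item[(b)] If the polynomials are dense in $L^2(\mu)$, then, with $G_{ij}$ as in (\ref{G}),
\begin{equation}\label{series}
I^{(n)}_{ij}=\sum_{k<n}G_{ij}(k,n)+\sum_{m>n}G_{ij}(n,m),
\end{equation}
and the series converges absolutely.
\item[(c)] If $\omega$ is $C^2$ in $\theta$ and the functions $(1+|x|)^k|\partial_js_i|\,\omega$ are dominated as in {\rm(H)}, then
\begin{equation}\label{corr}
I^{(n)}_{ij}=2\sum_{k<n}\tilde A^i_{nk}\tilde A^j_{nk}-2\,\partial_j\tilde A^i_{nn}-\int\partial_i\partial_j\ln\omega\;d\rho_n .
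\end{equation}
\end{itemize}
\end{theorem}

\noindent\textbf{Remark.} For $\omega=h\,t^\theta$ the integral in (\ref{corr}) vanishes, and (\ref{old}) is recovered. In general it cannot be dropped. For the Wilson weight (\ref{wW}) at $a=1/2$, for instance, $\partial_a^2\ln\omega=\pi^2/\cosh^2\pi x>0$.

\begin{proof}
By (H), $s_ip_n\in L^2(\mu)$. Decompose it as
\[
s_ip_n=u_i+S^i_{nn}p_n+v_i,\qquad u_i=\sum_{k<n}S^i_{nk}p_k ,
\]
where $v_i$ is orthogonal to all polynomials of degree at most $n$. Lemma~\ref{L1} says that $2\partial_ip_n=-2u_i-S^i_{nn}p_n$. Consequently
\[
2\,\partial_i(p_n\sqrt\omega)=(v_i-u_i)\sqrt\omega,\qquad\text{while}\qquad(s_i-S^i_{nn})\,p_n=v_i+u_i .
\]
Each $u_i$ is orthogonal to each $v_j$, and $S^i_{nn}=\int s_i\,d\rho_n$. So both sides of (\ref{cov}) equal $\int(u_iu_j+v_iv_j)\,d\mu$. This proves (a).

If the polynomials are dense, Parseval's identity turns this integral into $\sum_{k\ne n}S^i_{nk}S^j_{nk}$. Since $S^i_{nk}=S^i_{kn}$, Lemma~\ref{L1} gives (b).

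For (c), differentiate $-2\tilde A^i_{nn}=\int s_ip_n^2\omega\,d\nu$ and use Lemma~\ref{L1} again:
\[
-2\partial_j\tilde A^i_{nn}=\int(\partial_js_i+s_is_j)\,d\rho_n-2\sum_{k<n}S^i_{nk}S^j_{nk}-S^i_{nn}S^j_{nn}.
\]
Together with (a), this is (\ref{corr}).
\end{proof}

\begin{corollary}
Suppose that the score is $\kappa(\theta)x+\kappa_0(\theta)$, and write the recurrence as $xp_n=\gamma_{n+1}p_{n+1}+\beta_np_n+\gamma_np_{n-1}$. Then $I_n=\kappa^2(\gamma_n^2+\gamma_{n+1}^2)$.
\end{corollary}

This holds because $\Var_{\rho_n}x=\gamma_n^2+\gamma_{n+1}^2$. It contains the four evaluations in \cite{DOM}.

From now on, for $k<m$, we abbreviate
\[
r=m-k,\qquad[z]=(z+k)_r,\qquad
D_\sigma=\frac{(2k+\sigma-1)(2m+\sigma-1)}{r^2(m+k+\sigma-1)^2}\,\frac{[1]}{[\sigma-1]} .
\]
When $k=0$, the common factor $\sigma-1$ is to be cancelled.

\begin{corollary}\label{CJ}
For the Laguerre polynomials with $\alpha>-1$, formula (\ref{series}) holds with $G_{\alpha\alpha}=r^{-2}[1]/[\alpha+1]$. For the Jacobi polynomials with $\alpha,\beta>-1$ and $\sigma=\alpha+\beta+2$, it holds with
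\begin{equation}\label{GJ}
G_{\alpha\alpha}=D_\sigma\frac{[\beta+1]}{[\alpha+1]},\qquad
G_{\alpha\beta}=(-1)^rD_\sigma,\qquad
G_{\beta\beta}=D_\sigma\frac{[\alpha+1]}{[\beta+1]} .
\end{equation}
\end{corollary}

Indeed, both systems are complete, and these are the products of the coefficients $\tilde A$ listed in \cite[Section 2]{DOY}. The Gegenbauer and Grosjean informations, computed separately in \cite{DOY}, are the combinations $I_{\alpha\alpha}\pm2I_{\alpha\beta}+I_{\beta\beta}$.

\section{Parameter-based Fisher information of the Wilson and Askey--Wilson polynomials}

We use the normalizations and norms of \cite[Sections 9.1 and 14.1]{KLS}. The Wilson polynomials are polynomials in $x^2$, orthogonal on $x>0$ with the weight
\begin{equation}\label{wW}
\omega=\left|\frac{\Gamma(a+ix)\Gamma(b+ix)\Gamma(c+ix)\Gamma(d+ix)}{\Gamma(2ix)}\right|^2 .
\end{equation}
The Askey--Wilson polynomials in $x=\cos t$ have the weight
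\[
\omega=\frac1{\sqrt{1-x^2}}\left|\frac{(e^{2it};q)_\infty}{(ae^{it},be^{it},ce^{it},de^{it};q)_\infty}\right|^2 .
\]
Put $\sigma=a+b+c+d$, $\zeta=abcd$, $[z]_q=(zq^k;q)_r$ and
\[
Q=\frac{(1-\zeta q^{2k-1})(1-\zeta q^{2m-1})}{(1-q^r)^2(1-\zeta q^{m+k-1})^2}\,\frac{[q]_q}{[\zeta/q]_q},
\]
where the factor $1-\zeta/q$ is cancelled when $k=0$. Both weights are symmetric in $a,b,c,d$, so two entries determine each matrix.

\begin{theorem}\label{T2}
For the Wilson polynomials with $a,b,c,d>0$, the Fisher matrix is given by (\ref{series}) with
\begin{equation}\label{GW}
G_{aa}=D_\sigma\frac{[b+c][b+d][c+d]}{[a+b][a+c][a+d]},\qquad
G_{ab}=D_\sigma\frac{[c+d]}{[a+b]} .
\end{equation}
For the Askey--Wilson polynomials with $a,b,c,d\in(-1,1)$ and fixed $q\in(0,1)$, it is given by (\ref{series}) with
\begin{equation}\label{GAW}
G_{aa}=a^{2r-2}Q\,\frac{[bc]_q[bd]_q[cd]_q}{[ab]_q[ac]_q[ad]_q},\qquad
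G_{ab}=(ab)^{r-1}Q\,\frac{[cd]_q}{[ab]_q} .
\end{equation}
\end{theorem}

\begin{proof}
The Askey--Wilson weight has compact support, and its scores are bounded locally uniformly in the parameters. So (H) holds and the polynomials are dense. For the Wilson weight, Stirling's formula gives $\omega=O(x^{2\sigma-3}e^{-2\pi x})$ and $s_a=2\,\mathrm{Re}\,\psi(a+ix)=O(\ln x)$ as $x\to\infty$, locally uniformly in the parameters. Both functions are bounded near $0$, so (H) holds. The even extension of $\omega$ decays exponentially, hence the polynomials in $x$ are dense in its $L^2$ space. Taking even parts shows that the polynomials in $x^2$ are dense on $x>0$. It remains to compute (\ref{G}).

The connection formula of Askey and Wilson \cite[Section 6]{AW} (see also \cite[Eq.\ (28)]{CG}) states that $y_m(x;\alpha,b,c,d)=\sum_{k\le m}C_{mk}\,y_k(x;a,b,c,d)$, where
\[
C_{mk}=\frac{[q]_q[bc]_q[bd]_q[cd]_q\,(\alpha bcdq^{m-1};q)_k}{(q;q)_r\,(\zeta q^{k-1};q)_k\,(\zeta q^{2k};q)_r}\prod_{l=0}^{r-1}(a-\alpha q^l).
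\]
For $k<m$ the last product vanishes at $\alpha=a$, and its $\alpha$-derivative there is $-a^{r-1}(q;q)_{r-1}$. Moreover,
\[
\frac{(\zeta q^{m-1};q)_k}{(\zeta q^{k-1};q)_k(\zeta q^{2k};q)_r}
=\frac{1-\zeta q^{2k-1}}{(1-\zeta q^{m+k-1})\,[\zeta/q]_q}.
\]
Therefore
\[
A^a_{mk}=-\frac{a^{r-1}(1-\zeta q^{2k-1})}{(1-q^r)(1-\zeta q^{m+k-1})}\,\frac{[q]_q[bc]_q[bd]_q[cd]_q}{[\zeta/q]_q},
\]
and $A^b_{mk}$ is obtained by exchanging $a$ and $b$. The norms satisfy
\[
\frac{H_m}{H_k}=\frac{1-\zeta q^{2k-1}}{1-\zeta q^{2m-1}}\,
\frac{[q]_q[ab]_q[ac]_q[ad]_q[bc]_q[bd]_q[cd]_q}{[\zeta/q]_q}.
\]
Substitution in (\ref{G}) gives (\ref{GAW}).

The Wilson polynomial of degree $m$ is the limit, as $q\to1$, of
\[
(1-q)^{-3m}\,y_m\big(\tfrac12(q^{ix}+q^{-ix});q^a,q^b,q^c,q^d\big).
\]
The connection formula is a finite sum, and in this limit its coefficients become
\[
C_{mk}=\frac{[1][b+c][b+d][c+d]\,(m+\alpha+b+c+d-1)_k}{r!\,(k+\sigma-1)_k\,(2k+\sigma)_r}\,(\alpha-a)_r .
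\]
For $k<m$ the factor $(\alpha-a)_r$ vanishes at $\alpha=a$, with derivative $(r-1)!$. Hence
\begin{equation}\label{AWil}
A^a_{mk}=\frac{2k+\sigma-1}{r(m+k+\sigma-1)}\,\frac{[1][b+c][b+d][c+d]}{[\sigma-1]} .
\end{equation}
The Wilson norms satisfy
\begin{equation}\label{HWil}
\frac{H_m}{H_k}=\frac{2k+\sigma-1}{2m+\sigma-1}\,\frac{[1][a+b][a+c][a+d][b+c][b+d][c+d]}{[\sigma-1]} .
\end{equation}
Substitution in (\ref{G}) gives (\ref{GW}).
\end{proof}

\begin{corollary}
The Wilson entry $I^{(n)}_{ab}$ equals the Jacobi entry $I^{(n)}_{\alpha\alpha}$ at $\alpha=a+b-1$, $\beta=c+d-1$.
\end{corollary}

This follows on comparing (\ref{GJ}) with (\ref{GW}). The finite formula of \cite[Corollary 2]{DOY} thus evaluates every off-diagonal entry of the Wilson matrix.

We turn to discrete families. Fix an integer $N\ge1$ and $a>0$, and put $b=-N-a$. The Racah measure has the masses
\[
w_l=\frac{(2a)_l(a+1)_l(a+b)_l(a+c)_l(a+d)_l}{l!\,(a)_l(a-b+1)_l(a-c+1)_l(a-d+1)_l}
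\]
at the points $-(a+l)^2$, $0\le l\le N$. The Hahn measure has the masses $(\alpha+1)_l(\beta+1)_{N-l}/(l!\,(N-l)!)$ at the points $l=0,\dots,N$.

\begin{corollary}
On any open set of $(c,d)$ where all $w_l$ are finite and positive, the Racah entries $I_{cc},I_{cd},I_{dd}$ are given, as rational functions, by the Wilson formulas with the series stopped at $m=N$. For $\alpha,\beta>-1$, the Hahn matrix is given by (\ref{series}), stopped at $m=N$, with each Jacobi term (\ref{GJ}) multiplied by $(-1)^r[-N]/[N+\alpha+\beta+2]$.
\end{corollary}

\begin{proof}
On a finite support, (H) and completeness are automatic for these weights, and (\ref{cov}) shows that the matrix is rational in $(c,d)$. For generic $(c,d)$, the orthogonal polynomials of the Racah measure are the Wilson polynomials of degree at most $N$, with the norm ratios (\ref{HWil}); see \cite{WIL} and \cite[Section 9.2]{KLS}. Formula (\ref{AWil}) is a rational identity in the parameters, so it remains valid. This proves the first statement.

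For the second, put $c=\alpha+1-a$ and $d=\beta+1+N+a$, and let $a\to\infty$. After an affine change of variable the nodes are $l+l^2/(2a)$, which tend to $l$. The masses and their parameter derivatives tend to those of the Hahn measure, normalized to have mass $1$ at $l=0$. By (\ref{cov}) the Fisher matrices converge. Finally, $a+c=\alpha+1$, $b+d=\beta+1$, $c+d=N+\alpha+\beta+2$ and $[a+d]/[b+c]\to(-1)^r$, which gives the stated terms.
\end{proof}

\section{Parameter-based Fisher information of polynomials of large degree}

For the continuous families above, the limit can be read from the series.

\begin{corollary}
Fix the parameters as in Corollary~\ref{CJ} or Theorem~\ref{T2}, and let $n\to\infty$. All Wilson entries, the diagonal Jacobi entries and the Laguerre information tend to $\pi^2/3$. The mixed Jacobi entry tends to $-\pi^2/6$. The Askey--Wilson entry for the parameters $u,v\in\{a,b,c,d\}$ tends to $2\sum_{r\ge1}(uv)^{r-1}/(1-q^r)^2$.
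\end{corollary}

\begin{proof}
In the Wilson, Jacobi and Laguerre cases, the estimate $\Gamma(k+z)/\Gamma(k+z')\sim k^{z-z'}$ gives
\[
|G_{ij}(k,m)|\le\frac C{r^2}\Big(\frac{k+1}{m+1}\Big)^{\kappa-1}
\]
with $\kappa>0$. Here $\kappa=4a$ or $2(a+b)$ in (\ref{GW}); $\kappa=2\alpha+2$, $\alpha+\beta+2$ or $2\beta+2$ in (\ref{GJ}); and $\kappa=\alpha+1$ for Laguerre. So the terms of (\ref{series}) with $k<n/2$ or $m>2n$ contribute $O(1/n)$. The others are bounded by $C/r^2$. For fixed $r$ they tend to $1/r^2$, or to $(-1)^r/r^2$ in the mixed Jacobi case. Dominated convergence gives these limits. It applies directly to (\ref{GAW}), whose terms are bounded by $C|uv|^{r-1}$.
\end{proof}

We now allow the factor $h$ in $h\,t^\theta$ to be irregular. Let $\xi_1,\xi_2,\ldots$ be finitely many distinct points of $[-1,1]$, and let
\begin{equation}\label{fam}
d\mu=\prod_it_i(x)^{\theta_i}\,d\nu(x),\qquad t_i(x)=g_i(x)\prod_l|x-\xi_l|^{c_{il}} .
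\end{equation}
Here the $c_{il}$ are real and the $g_i$ are positive and continuous on $[-1,1]$. The measure $d\nu=h\,dx+d\nu_{\rm sing}$ is supported in $[-1,1]$ and has no atoms at the $\xi_l$. The parameter $\theta$ lies in the interior of the set where $\mu$ is finite. Then $|\ln t_i|$ has an exponential moment, locally uniformly in $\theta$, and (H) holds.

\begin{theorem}\label{T3}
\begin{itemize}
\item[(a)] If $h$ satisfies (\ref{W}), in particular if it satisfies Szeg\H{o}'s condition, then the family (\ref{fam}) obeys
\begin{equation}\label{ces}
\lim_{N\to\infty}\frac1N\sum_{n<N}\big|I^{(n)}_{ij}(\theta)-\Lambda_{ij}\big|=0,\qquad
\Lambda_{ij}=\Cov_{\rho_\infty}(\ln t_i,\ln t_j).
\end{equation}
For $t_i=|x-\cos\varphi_i|$ with $\varphi_i\in[0,\pi]$,
\begin{equation}\label{Lam}
\Lambda_{ij}=\frac{\pi^2}3-\pi\max(\varphi_i,\varphi_j)+\frac{\varphi_i^2+\varphi_j^2}2 .
\end{equation}
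\item[(b)] Let $h_0$ be any positive, continuous, nonincreasing function on $[-1,1)$ that violates (\ref{W}). There is a continuous $h\ge h_0$ on $[-1,1)$ such that the weights $h(x)(1-x)^\theta$ are integrable for all $\theta>-1$ and
\[
\limsup_{N\to\infty}\frac1N\sum_{n<N}I_n(0)>\frac{\pi^2}3 .
\]
Thus (\ref{ces}) fails for this family.
\item[(c)] For every $\kappa<1/2$ there is a positive continuous $h$ on $[-1,1)$, satisfying Szeg\H{o}'s condition, such that the weights $h(x)(1-x)^\theta$ are integrable for all $\theta>-1$ and $\limsup_{n\to\infty} n^{-\kappa}I_n(0)=\infty$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark.} Under the hypotheses of (a), $I^{(n)}_{ij}=o(n)$, and $I^{(n)}_{ij}\to\Lambda_{ij}$ along a set of degrees of density one. By (a) and (b), a lower bound $h\ge h_0$, with $h_0$ positive, continuous and nonincreasing, guarantees (\ref{ces}) if and only if $h_0$ satisfies (\ref{W}).

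\begin{proof}
We use Rakhmanov's theorem \cite{RAK,MNT} in the following form. If $\mu$ is supported in $[-1,1]$ and $\mu'>0$ a.e., then its recurrence coefficients satisfy $\gamma_n\to1/2$ and $\beta_n\to0$, and consequently $\rho_n\to\rho_\infty$ weakly.

(a) Since each $\ln t_i$ is $\rho_\infty$-integrable, the density $\mu'$ inherits (\ref{W}) from $h$. Discard the points $\xi_l$ for which all $c_{il}$ vanish. For each remaining point, a small change of a suitable $\theta_i$ shows that $\int|x-\xi_l|^{-\varepsilon}d\mu<\infty$ for some $\varepsilon>0$. So Lemma~\ref{L3} applies at each of them.

Let $s$ be a linear combination of the scores $\ln t_i$. Let $s^R$ be the continuous function obtained from $s$ on replacing each $\ln|x-\xi_l|$ by $\max(\ln|x-\xi_l|,-R)$. Write $V_n(f)=(\Var_{\rho_n}f)^{1/2}$ for $n\le\infty$. This is a seminorm bounded by the norm of $L^2(\rho_n)$, so
\[
|V_n(s)-V_\infty(s)|\le\|s-s^R\|_{L^2(\rho_n)}+|V_n(s^R)-V_\infty(s^R)|+\|s-s^R\|_{L^2(\rho_\infty)} .
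\]
Take the mean square over $n<N$, let $N\to\infty$, and then let $R\to\infty$. The first term disappears by Lemma~\ref{L3}, the second by Rakhmanov's theorem, and the third because $\ln|x-\xi_l|\in L^2(\rho_\infty)$. The Cauchy--Schwarz inequality now gives
\[
\frac1N\sum_{n<N}|V_n(s)^2-V_\infty(s)^2|\to0 .
\]
Polarization and (\ref{cov}) yield (\ref{ces}).

The Fourier series $\ln|\cos t-\cos\varphi|=-\ln2-2\sum_{r\ge1}r^{-1}\cos r\varphi\cos rt$ gives
\[
\Lambda_{ij}=2\sum_{r\ge1}r^{-2}\cos r\varphi_i\cos r\varphi_j .
\]
This equals (\ref{Lam}), because $\sum_{r\ge1}r^{-2}\cos ru=\pi^2/6-\pi u/2+u^2/4$ on $[0,2\pi]$.

For (b) and (c) we first derive a lower bound for any weight $h$ supplied by Lemma~\ref{L4}. The numbers $\rho_n([-1,0])$ are positive and tend to $1/2$, so they are all at least some $c_0>0$. Let $s=\ln(1-x)$ and $s^R=\max(s,-R)$, with $R>0$. Both $s^R$ and $s-s^R$ are nonincreasing, so their covariance is nonnegative. The function $s-s^R$ vanishes on $[-1,0]$, and its modulus is at least $\tau_N-R-1$ on $E_N$. Using (\ref{cov}) and $\Var_\rho f=\frac12\iint(f(x)-f(y))^2d\rho\,d\rho$, we get
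\begin{equation}\label{low}
I_n(0)\ge\Var_{\rho_n}s^R+c_0(\tau_N-R-1)^2\rho_n(E_N)\qquad(\tau_N>R+1).
\end{equation}

(b) There are $c\in(0,1]$ and arbitrarily large $\lambda$ with $\rho_\infty\{h_0<e^{-\lambda}\}\ge c/\lambda$. This set is an interval ending at $1$, and its length is at least $1-\cos(\pi c/\lambda)\ge2c^2/\lambda^2$. Take $N=\lceil\lambda^2/c\rceil$ and $\tau_N=\lambda/4$ along a sequence of such $\lambda$. Then $(4\tau_N/N)^2\le c^2/\lambda^2$ and $\tau_N^2/N\to c/16$, so Lemma~\ref{L4} applies. Choose property (A) and average (\ref{low}) over $n\le N$. This gives
\[
\limsup_{N\to\infty}\frac1{N+1}\sum_{n\le N}I_n(0)\ge\Var_{\rho_\infty}s^R+\frac{c_0c}{48}.
\]
As $R\to\infty$, the variance on the right tends to $\pi^2/3$.

(c) Choose $\gamma\in(1/3,1/2)$ with $3\gamma-1>\kappa$. Put $\delta=\gamma/(2-2\gamma)$ and $h_0(x)=\exp(-(1-x)^{-\delta})$. Since $\delta<1/2$, every $h\ge h_0$ satisfies Szeg\H{o}'s condition. Lemma~\ref{L4} applies with $\tau_N=N^\gamma/4$ for all large $N$. Choose property (B). By (\ref{low}) with $R=1$, there is $c_1>0$ such that $\max_{n\le N}I_n(0)\ge c_1N^{3\gamma-1}$ for infinitely many $N$. Each $I_n(0)$ is finite, so the maximizing degrees tend to infinity, and (c) follows.
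\end{proof}

\section{Conclusions and open problems}

Under hypothesis (H), the parameter-based Fisher matrix of an orthogonal polynomial is a covariance of the scores of the weight. This extends the theorem of Dehesa, Olmos and Y\'a\~nez to several parameters, to discrete measures and to weights that are not of the form $h\,t^\theta$. It answers their question on the Wilson polynomials and covers the Askey--Wilson, Racah and Hahn cases described in Section 4. It also leads to the limit law (\ref{ces}) under condition (\ref{W}).

Several questions remain. In the Szeg\H{o} class, Theorem~\ref{T3} leaves a gap between the upper bound $o(n)$ and the examples of growth $n^\kappa$, $\kappa<1/2$. We have not found explicit formulas for the Pollaczek polynomials, or for the information with respect to the base $q$. Finally, parameters that move the nodes of a discrete measure, such as the Racah parameter $a$, and functionals that are not positive definite, such as the Bessel functional, lie outside definition (\ref{In}).

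\end{document}
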